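# The Number of Inputs Needed for Robust Controllability of Coupled Linear Parabolic ODE-PDE-ODE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping designs for $n$ coupled parabolic PDEs between an actuating and a sensing ODE use $n$ inputs. This paper determines how many inputs are needed if controllability has to survive small changes of the plant. The PDE coefficients are smooth and the diffusion coefficients are distinct. The answer depends on how many ends of the spatial domain are known exactly. If none is, then $n$ inputs are needed, together with a full-rank high-frequency gain of the actuator. If the actuated end is known, the actuating ODE may be designed and the sensing ODE is minimal, then the least number of inputs is $n-\varrho$. Here $\varrho$ is the largest rank of an off-diagonal block of an explicit matrix, and generically $n-\varrho=\lceil n/2\rceil$. If both ends are known and both ODEs may be designed, then one input suffices. The upper bounds give null controllability in any time $T\le1$ at cost $\mathrm e^{c/T}$. Below the lower bounds, arbitrarily small perturbations create an uncontrollable eigenvalue. Without the robustness requirement, and under finite-dimensional rank conditions, one input and one output achieve every decay rate for almost every bidirectional coupling.

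**Index Terms.** Parabolic systems, ODE-PDE-ODE systems, underactuation, null controllability, structural stability.

## I. Introduction

### A. Motivation and Literature Review

The backstepping designs [2], [3] for coupled parabolic PDEs assign one boundary input to each equation. Deutscher and Gehring [1] extended them to *ODE-PDE-ODE systems*, in which the input and the output act through ODEs at opposite boundaries. They keep $n$ inputs and $n$ outputs, assume that both ODEs have an invertible high-frequency gain, and remove the bidirectional couplings by transformations.

In this setup, the number of inputs is no longer tied to the number of boundary conditions (BCs). A bidirectionally coupled ODE can read one PDE state at a boundary and feed it into another. It is therefore natural to ask how many inputs these couplings can replace, and whether the saving persists when the plant is uncertain.

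For parabolic systems without ODEs, boundary control with fewer inputs than equations is well studied. Equal diffusion coefficients and constant couplings lead to rank conditions and to the cost $\mathrm e^{c/T}$ [4], [5]. With distinct diffusion coefficients, the outcome can depend on Diophantine properties of their ratios, and the minimal control time can be positive or infinite [6]–[8]. The block moment method [9] expresses this time through the eigenelements of the given system. Robin BCs are treated in [10].

Closest to the present question, [11, Rem. 5] observes that all modes of a cascade of two heat equations with equal diffusion coefficients are controllable if input and coupling act at opposite ends. A possible lack of robustness is noted for wave-heat cascades in [12, Rem. 15]. For first-order hyperbolic systems, one-sided exact controllability requires a full-rank reflection at the unactuated end (see [13]), which resembles the condition in Theorem 3 below. To the best of my knowledge, the number of boundary inputs needed for robust controllability of coupled parabolic systems has not been determined.

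### B. Contributions

For smooth coefficients, distinct diffusion coefficients and an arbitrary in-domain coupling, the following numbers are obtained.

| Ends known exactly | Design freedom | Least number of inputs |
|---|---|---|
| none | actuating ODE (given a controllable sensing ODE) | $n$ (Theorem 2) |
| actuated end | actuating ODE (given a minimal sensing ODE) | $n-\varrho(\Gamma)\ge\lceil n/2\rceil$ (Theorem 3) |
| both | both ODEs | $1$ (Theorem 4) |

The matrix $\Gamma$, given in (8), involves only data at the unactuated end. No arithmetic condition occurs. Theorem 2 also shows that the relative degree assumption of [1], introduced there for the design, is necessary for robustness with respect to all data.

The constructions use a parabolic counterpart of the single-input reductions of Heymann [14] and Davison and Wang [15]. Under finite-dimensional rank conditions, almost every coupling from the PDE back into the actuator gives null controllability with one input (Theorem 1). This leads to a single-input single-output compensator (Theorem 5).

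The borrowed tools are asymptotic block diagonalization [16], Hörmander's theorem on generators [17], and the construction of controls from Bézout identities and Gevrey functions in the spirit of [18], [19].

### C. Organization

Section II states the problem, and Section III reduces it to a matrix estimate. Generic couplings are treated in Section IV. Section V determines the three numbers, and Section VI deals with output feedback. Examples follow in Section VII.

*Notations:* $\sigma(F)$ is the spectrum and $\sigma_k(F)$ the $k$-th largest singular value of $F$. The submatrix with rows $\mathcal J$ and columns $\mathcal I$ is $F_{\mathcal{JI}}$, and $e_j$ is a unit vector. Positive constants $c$ may change from line to line, and $a\lesssim b$ means $a\le cb$. Throughout, $s=-\omega^2$ with $\operatorname{Re}\omega\ge0$. Asymptotic statements refer to $\omega\to\infty$ in an arbitrary strip $S_h=\{\operatorname{Re}\omega\ge0,\ |\operatorname{Im}\omega|\le h\}$.

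## II. Problem Formulation

The plant is that of [1] with $m\ge1$ inputs and any number of outputs:

$$
\begin{aligned}
\partial_tx(z,t)&=\Lambda(z)\partial_z^2x(z,t)+A(z)x(z,t),\qquad 0<z<1,\\
\partial_zx(0,t)&=Q_0x(0,t)+C_0w_0(t),\\
\partial_zx(1,t)&=Q_1x(1,t)+C_1w_1(t),\\
\dot w_0(t)&=F_0w_0(t)+B_0x(0,t),\\
\dot w_1(t)&=F_1w_1(t)+B_1x(1,t)+Bu(t),\\
y(t)&=Cw_0(t).
\end{aligned}\tag{1}
$$

Here $x(z,t)\in\mathbb R^n$, $w_i(t)\in\mathbb R^{n_i}$, $u(t)\in\mathbb R^m$, and all data are real. The matrices $\Lambda=\operatorname{diag}(\lambda_j)$ and $A=(a_{ij})$ are $C^\infty$ on $[0,1]$ with $\lambda_1>\dots>\lambda_n>0$, and $Q_i=\operatorname{diag}(q_i^1,\dots,q_i^n)$. The *sensing ODE* $(C_0,F_0,B_0)$ is called *minimal* if $(F_0,B_0)$ is controllable and $(C_0,F_0)$ is observable. This includes $n_0=0$. The matrix $B_1$ is the *back-coupling* of the *actuating ODE*.

Write (1) as $\dot\xi=\mathcal A\xi+\mathcal Bu$, $y=\mathcal C\xi$, where $\xi=(w_0,w_1,x)$ lies in $X=\mathbb C^{n_0}\oplus\mathbb C^{n_1}\oplus L_2(0,1)^n$ and the last factor carries the weight $\Lambda^{-1}$. The operators $\mathcal B$ and $\mathcal C$ are bounded. Integration by parts and the trace inequality give

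$$\big|\langle\mathcal A\xi,\xi\rangle+\|x'\|_{L_2}^2\big|\le c\,(1+\|x'\|_{L_2}),\qquad\|\xi\|=1.\tag{2}$$

Thus $-\mathcal A$ is associated with a closed sectorial form, and $\mathcal A$ generates an analytic semigroup and has compact resolvent.

The plant is *spectrally controllable* if $\operatorname{ran}(s-\mathcal A)+\operatorname{ran}\mathcal B=X$ for all $s\in\mathbb C$. A point $s$ where this fails is an *uncontrollable eigenvalue*. It rules out approximate and null controllability in every time, as well as all decay rates above $-\operatorname{Re}s$.

The plant is *rapidly controllable* if there is a $c$ such that, for all $T\in(0,1]$ and $\xi(0)\in X$, some input achieves

$$\xi(T)=0,\qquad\|u\|_{L_2(0,T)}\le\mathrm e^{c/T}\|\xi(0)\|.$$

Three classes of perturbations are considered. They preserve the form and the dimensions of (1), and $\Lambda$, $A$ carry the $C^\infty$ topology.

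- **(P0)** All data may vary.
- **(P1)** $Q_1$, the actuating ODE $(C_1,F_1,B_1,B)$ and the Taylor series of $\Lambda,A$ at $z=1$ are fixed.
- **(P2)** In addition, $Q_0$, the sensing ODE and the Taylor series of $\Lambda,A$ at $z=0$ are fixed.

A plant is *$k$-robust* if all plants in some neighbourhood of it within class (P$k$) are rapidly controllable. The problem is to find the least $m$ compatible with $k$-robustness.

*Remark 1:* Robustness refers to the controllability property, so the input may depend on the perturbed plant. Moreover, the uncontrollable eigenvalues produced below lie far in the left half-plane. They obstruct the assignment of all decay rates, but not that of one rate fixed in advance. ◁

## III. Reduction to a Matrix Estimate

### A. A Controllability Test

For $a\in\mathbb C^n$ and $w_0\in\mathbb C^{n_0}$, let $x$ solve

$$\Lambda x''+Ax=sx\tag{3}$$

with $x(0)=a$ and $x'(0)=Q_0a+C_0w_0$. Define the entire matrix function $H$ by

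$$
H(s)\operatorname{col}(a,w_0,w_1,u)=\begin{bmatrix}(sI-F_0)w_0-B_0a\\ x'(1)-Q_1x(1)-C_1w_1\\ (sI-F_1)w_1-B_1x(1)-Bu\end{bmatrix}.\tag{4}
$$

For $s\notin\mathcal S=\sigma(F_0)\cup\sigma(F_1)$, put

$$R_i=C_i(sI-F_i)^{-1}B_i,\qquad G=C_1(sI-F_1)^{-1}B.$$

Let $\Phi$ be the matrix solution of (3) with $\Phi(0)=I$ and $\Phi'(0)=Q_0+R_0$, and set

$$V=\Phi(1),\qquad D=\Phi'(1)-(Q_1+R_1)V.$$

Eliminating $w_0$ and $w_1$ shows that, for $s\notin\mathcal S$, the matrix $H(s)$ is onto if and only if $[D\;\;G]$ has rank $n$. The plant has a *polynomial margin* if for each $h$ there is a $c$ with

$$\sigma_n\big([D\;\;G]\big)\ge|\omega|^{-c}\qquad\text{for }\omega\in S_h,\ |\omega|\ge c.\tag{5}$$

**Lemma 1.** The plant is spectrally controllable if and only if $H(s)$ is onto for all $s$. In that case, (5) implies rapid controllability. If, moreover, (5) holds uniformly on a neighbourhood within (P$k$), then the plant is $k$-robust.

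The proof is given in Appendix A.

### B. Decoupling at High Frequencies

Introduce the diffusion lengths $\ell_j=\int_0^1\lambda_j^{-1/2}\,\mathrm dz$ and the diagonal matrices

$$\theta=\omega\operatorname{diag}(\ell_j),\qquad\kappa=\big(\Lambda(1)\Lambda(0)^{-1}\big)^{1/4},\qquad\mu=\big(\Lambda(0)\Lambda(1)\big)^{1/4}.$$

All estimates in this subsection are uniform under small perturbations of the data.

**Lemma 2.** The transition matrix of (3) from $z=0$ to $z=1$ in the variables $(x,x'/\omega)$ is $M^0+O(1/\omega)$, where

$$M^0=\begin{bmatrix}\kappa\cos\theta&\mu\sin\theta\\-\mu^{-1}\sin\theta&\kappa^{-1}\cos\theta\end{bmatrix}.\tag{6}$$

In particular,

$$V=\kappa\cos\theta+O(1/\omega),\qquad\omega^{-1}D=-\mu^{-1}\sin\theta+O(1/\omega).\tag{7}$$

The interaction between the PDEs is hidden in the remainders. To expose it, put $b_{ij}=a_{ij}\lambda_j/(\lambda_i-\lambda_j)$ and define the *effective coupling at $z=0$* by

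$$\Gamma_{ij}=(C_0B_0)_{ij}+(q_0^j-q_0^i)\,b_{ij}(0)-\frac{\lambda_i(0)+\lambda_j(0)}{\lambda_i(0)-\lambda_j(0)}\,b_{ij}'(0),\qquad i\ne j.\tag{8}$$

The diagonal of $\Gamma$ plays no role.

**Lemma 3.** Fix an integer $N\ge4$. For $i=0,1$ there is a real rational $2n\times2n$ matrix $\Theta^i(s)=I+O(1/s)$, depending only on $Q_i$ and the Taylor series of $\Lambda,A$ at $z=i$, with the following properties. For solutions of (3), the variables

$$\operatorname{col}(p_i,r_i)=\Theta^i\operatorname{col}\big(x(i),\,x'(i)-Q_ix(i)\big)$$

satisfy

$$\operatorname{col}(p_1,r_1/\omega)=\big(M+O(\omega^{-N})\big)\operatorname{col}(p_0,r_0/\omega).$$

Here $M=M^0+O(1/\omega)$, and the four $n\times n$ blocks $M_{kl}$ are diagonal. Furthermore, the off-diagonal entries of $C_0B_0+\lim_{s\to\infty}s\Theta^0_{21}$ are given by (8).

Both lemmas are proved in Appendix B.

The BCs are now expressed in the new variables. Define

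$$\Gamma_i(s)=s\,(\Theta^i_{21}+\Theta^i_{22}R_i)(\Theta^i_{11}+\Theta^i_{12}R_i)^{-1},\qquad\tilde G=sLG,\tag{9}$$

with $L=\Theta^1_{22}-s^{-1}\Gamma_1\Theta^1_{12}=I+O(1/s)$. The BC at $z=0$ becomes $r_0=s^{-1}\Gamma_0p_0$, while

$$r_1-s^{-1}\Gamma_1p_1=L\big(x'(1)-(Q_1+R_1)x(1)\big).$$

Hence $\tilde D=\omega^{-1}LD(\Theta^0_{11}+\Theta^0_{12}R_0)^{-1}$ satisfies

$$\tilde D=\begin{bmatrix}-\varepsilon\Gamma_1&I\end{bmatrix}M\begin{bmatrix}I\\\varepsilon\Gamma_0\end{bmatrix}+O(\omega^{-N}),\qquad\varepsilon=-\omega^{-3}.\tag{10}$$

For large $\omega$, the matrix $[\tilde D\;\;\tilde G]$ can replace $[D\;\;G]$ both in the rank test and in (5). The matrices $\Gamma_0,\Gamma_1,\tilde G$ are real, rational and proper, and $\Gamma_0(\infty)$ agrees with $\Gamma$ off the diagonal. Conversely, (9) can be inverted by means of $(\Theta^i)^{-1}$. Every real rational proper triple $\Gamma_0,\Gamma_1,\tilde G$ therefore arises from strictly proper $R_0,R_1,G$.

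## IV. Generic Back-Coupling

The next lemma shows that a generic back-coupling removes uncontrollable eigenvalues, with a quantitative margin.

**Lemma 4.** Let the sensing ODE be minimal and $G\not\equiv0$. Let $E\in\mathbb R^{n_1\times q}$ be such that $Z(s)=C_1(sI-F_1)^{-1}E$ has rank $n$ for all $s\notin\sigma(F_1)$. Replace $B_1$ by $B_1+EK$. Then, for almost every $K\in\mathbb R^{q\times n}$, the margin (5) holds and $H(s)$ is onto at every $s$ for which

$$\begin{bmatrix}sI-F_1&B\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}C_1&0\\sI-F_1&E\end{bmatrix}\tag{11}$$

have full row rank. This includes all $s\notin\sigma(F_1)$.

The proof is given in Appendix C.

**Theorem 1 (One input suffices almost always).** Let the sensing ODE be minimal, $(F_1,B)$ controllable and $\operatorname{rk}C_1=n$. Then the plant is rapidly controllable for almost every $B_1$. This holds for every $m\ge1$.

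*Proof.* Controllability of $(F_1,B)$ and $C_1\ne0$ give $G\not\equiv0$. With $E=I$, both matrices (11) have full row rank for all $s$. Apply Lemmas 4 and 1. ∎

*Remark 2:* The back-coupling is essential. Let $A=0$, $Q_0=Q_1=0$, $n_0=0$, $B_1=0$ and $m<n$. For any $C_1,F_1,B$ there is $(v,\eta)\ne0$ with $v^\top C_1+\eta^\top F_1=0$ and $\eta^\top B=0$. Then $v^\top\int_0^1\Lambda^{-1}x\,\mathrm dz+\eta^\top w_1$ is conserved, so this cascade is not even stabilizable. ◁

Lemma 4 also allows the high-frequency behaviour of the actuator to be prescribed without creating uncontrollable eigenvalues.

**Lemma 5.** Let the sensing ODE be minimal and $N\ge4$. Given $\Gamma_1^*\in\mathbb R^{n\times n}$ and $0\ne G^*\in\mathbb R^{n\times m}$, there is an actuating ODE of order $nN$ for which the plant is spectrally controllable and

$$\Gamma_1=\Gamma_1^*+O(\omega^{-N}),\qquad\tilde G=G^*+O(\omega^{-N}).$$

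*Proof.* By (7), there is a real $s_*\notin\sigma(F_0)$ with $\det V(s_*)\ne0$. Expand the pair $[R_1\;\;G]$ that corresponds to $(\Gamma_1^*,G^*)$ under (9) at infinity as $\sum_{k\ge1}[X_k\;\;Y_k](s-s_*)^{-k}$. Take $w_1=\operatorname{col}(\zeta_1,\dots,\zeta_N)$, $C_1w_1=\zeta_1$ and

$$\dot\zeta_k=s_*\zeta_k+\zeta_{k+1}+X_kx(1,t)+Y_ku,\qquad\zeta_{N+1}:=Kx(1,t).$$

For every $K\in\mathbb R^{n\times n}$, this realizes $[R_1\;\;G]$ up to $O(s^{-N})$, which gives the asymptotics.

Lemma 4 applies with $Z=(s-s_*)^{-N}I$. Hence, for almost every $K$, the matrix $H(s)$ is onto for all $s\ne s_*$, and also $\det(X_N+K)\ne0$.

At $s=s_*$, consider a kernel vector of $H$ with $u=0$. The last block row gives $(X_N+K)V(s_*)a=0$. So $a=0$, and the other rows give $w_0=0$ and $w_1=0$. The square part of $H(s_*)$ obtained by setting $u=0$ is therefore invertible. ∎

## V. The Least Number of Inputs

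The lower bounds use the fact that the phases $\theta_j$ can be set freely by small perturbations. Fix a real $\phi\in C_c^\infty(0,1)$ with $\int\phi=1$. For real $\omega$ and $\vartheta\in[-\pi/2,\pi/2]^n$, replace

$$\lambda_j^{-1/2}\ \to\ \lambda_j^{-1/2}+\Big(\frac{2\pi\lfloor\ell_j\omega/2\pi\rfloor+\vartheta_j}{\omega}-\ell_j\Big)\phi.\tag{12}$$

This perturbation belongs to (P2), is $O(1/\omega)$ in every $C^k$ norm, and gives $\theta_j=\vartheta_j$ modulo $2\pi$.

It is combined with the *Poincaré–Miranda theorem* [20]: a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $j$, its $j$-th component is positive on one of the two faces normal to $e_j$ and negative on the other.

### A. No End Known Exactly

**Theorem 2 (Uncertainty in all data).** The plant is $0$-robust if and only if it is spectrally controllable and $\operatorname{rk}(C_1B)=n$. If $\operatorname{rk}(C_1B)<n$, then arbitrarily small perturbations create a real uncontrollable eigenvalue.

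*Proof.* If $\operatorname{rk}(C_1B)=n$, then $sG\to C_1B$ gives (5) uniformly near the plant, and Lemma 1 applies.

Otherwise, there is a real $v\neq0$ with $v^\top C_1B=0$. After premultiplying $C_1$ by a matrix arbitrarily close to $I$, one may assume that no entry of $v$ vanishes.

Let $\omega$ be real and large, and put $\eta^\top=sv^\top C_1(sI-F_1)^{-1}$. If $v^\top C_1\ne0$, replace $B$ by $B-\eta\eta^\top B/|\eta|^2$. This change tends to zero, because $\eta^\top\to v^\top C_1$. In either case, now $v^\top G(s)=0$.

Apply (12). By (7),

$$\omega^{-1}v^\top De_j=-v_j\mu_j^{-1}\sin\vartheta_j+O(1/\omega).$$

The Poincaré–Miranda theorem yields a $\vartheta$ with $v^\top D(s)=0$. Hence $s$ is an uncontrollable eigenvalue. ∎

If $(F_0,B_0)$ is controllable, the value $m=n$ is attained by $\dot w_1=u$ and $C_1=I$, since (4) is then onto. For $m=n$, the rank condition is Assumption (A3) of [1].

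### B. Actuated End Known Exactly

Define the *off-diagonal rank*

$$\varrho(\Gamma)=\max\{\operatorname{rk}\Gamma_{\mathcal{JI}}:\ \mathcal I\cap\mathcal J=\emptyset\}.$$

**Theorem 3 (Uncertainty away from the actuated end).** Let the PDE, $Q_0$, $Q_1$ and a minimal sensing ODE be given. An actuating ODE with $m$ inputs that makes the plant $1$-robust exists if and only if

$$m\ge n-\varrho(\Gamma).\tag{13}$$

If (13) fails, then for every actuating ODE, of any order, arbitrarily small perturbations in (P1) create a real uncontrollable eigenvalue.

*Proof.* Use Lemma 3 with $N=4$. Note that $\Gamma_1$ and $\tilde G$ do not change within (P1).

*Sufficiency.* It is enough to treat $m=n-\varrho(\Gamma)$. There is a partition $\{1,\dots,n\}=\mathcal I\cup\mathcal J$ with $|\mathcal I|=m$ for which $\Gamma_{\mathcal{JI}}$ has full row rank. Apply Lemma 5 with $\Gamma_1^*=0$ and $G^*=[e_i]_{i\in\mathcal I}$. For $v\in\mathbb C^n$, let

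$$\delta=|v^\top\tilde D|+|v^\top\tilde G|+|\omega|^{-N}|v|.\tag{14}$$

Then $|v_{\mathcal I}|\lesssim\delta$, and (10) gives

$$|v^\top M_{21}+\varepsilon v^\top M_{22}\Gamma_0|\lesssim\delta.$$

Since $M_{21}$ and $M_{22}$ are diagonal and $(\Gamma_0)_{\mathcal{JI}}\to\Gamma_{\mathcal{JI}}$, the columns in $\mathcal I$ yield $|\varepsilon|\,|(M_{22}v)_{\mathcal J}|\lesssim\delta$. The columns in $\mathcal J$ then yield $|(M_{21}v)_{\mathcal J}|\lesssim\delta$.

By (6), $|(M_{21})_{jj}|+|(M_{22})_{jj}|\gtrsim1$. Therefore $|v|\lesssim|\omega|^3\delta$. For large $\omega$ the last term of (14) is absorbed, which proves (5). All constants are uniform near the plant in (P1), so Lemma 1 gives $1$-robustness.

*Necessity.* Let $r=n-m>\varrho(\Gamma)$, and fix any actuating ODE.

*Step 1: directions that the input cannot reach.* There is a real proper rational $n\times r$ matrix

$$P=P_0+P_1/s+O(s^{-2}),\qquad P^\top\tilde G=0,\qquad\operatorname{rk}P_0=r.$$

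To obtain it, take $r$ independent rational kernel vectors of $\tilde G^\top$ as columns. Postmultiply by the inverse of an $r\times r$ submatrix whose determinant has maximal degree. The result contains $I_r$ and is proper by Cramer's rule.

Let $\mathcal I$ be the set of $j$ with $e_j^\top P_0=e_j^\top P_1=0$, and let $\mathcal J$ be its complement. The $r$-dimensional space $\kappa^{-1}\operatorname{ran}P_0$ consists of vectors supported in $\mathcal J$, whereas $\operatorname{rk}\Gamma_{\mathcal{JI}}<r$. Hence there is a real $\eta^0\ne0$ with

$$(\kappa^{-1}P_0\eta^0)_{\mathcal J}^\top\,\Gamma_{\mathcal{JI}}=0.\tag{15}$$

Fix $k\in\mathcal J$ with $(P_0\eta^0)_k\ne0$.

*Step 2: the perturbation.* Let $\tau_*>0$ be arbitrarily small, and let $\chi$ be smooth, equal to $1$ near $z=0$ and to $0$ near $z=1$. For $j\in\mathcal I$, add a multiple of $z\chi(z)$ to $a_{kj}$ such that $\Gamma_{kj}$ increases by $\tau_j\in[-\tau_*,\tau_*]$. This is possible by (8) and changes no other entry of $\Gamma$.

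Also apply (12), with $\vartheta_j=\pi/2$ for $j\in\mathcal I$ and $|\vartheta_j|\le\vartheta_*$ for $j\in\mathcal J$. The free parameters $(\tau_{\mathcal I},\vartheta_{\mathcal J})$ fill a box in $\mathbb R^n$.

*Step 3: an exact left null vector.* Choose a real $\eta$ close to $\eta^0$ with $(e_j^\top P_0\eta,\,e_j^\top P_1\eta)\ne0$ for all $j\in\mathcal J$. This excludes only finitely many proper subspaces. For large real $\omega$, the vector $v=P(s)\eta$ satisfies $v^\top\tilde G=0$ and

$$|v_j|\gtrsim\omega^{-2}\quad(j\in\mathcal J),\qquad v_j=O(\omega^{-4})\quad(j\in\mathcal I).$$

The coupling strength $|\varepsilon|=\omega^{-3}$ lies strictly between these two scales. By (10), the real numbers $f_j=v^\top\tilde De_j$ are

$$f_j=v_j(M_{21})_{jj}+\varepsilon\,(v^\top M_{22}\Gamma_0)_j-\varepsilon\,(v^\top\Gamma_1)_j(M_{11})_{jj}+O(\omega^{-4}).$$

For $j\in\mathcal J$, this gives

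$$f_j/v_j=-\mu_j^{-1}\sin\vartheta_j+O(1/\omega).\tag{16}$$

For $j\in\mathcal I$, one has $(M_{11})_{jj}=O(1/\omega)$. With the unperturbed $\Gamma$, it follows that

$$\frac{f_j}{\varepsilon}=\sum_{i\in\mathcal J}\frac{(P_0\eta)_i\cos\vartheta_i}{\kappa_i}\,\Gamma_{ij}+\tau_j\,\frac{(P_0\eta)_k\cos\vartheta_k}{\kappa_k}+O(1/\omega).\tag{17}$$

Both remainders are uniform on the box. Given $\tau_*$, take $|\eta-\eta^0|$ and $\vartheta_*>0$ so small that the second term of (17) dominates the sum for $\tau_j=\pm\tau_*$. This is possible by (15).

For all large $\omega$, the functions (16) and (17) then satisfy the Poincaré–Miranda conditions. At their common zero, $v^\top[\tilde D\;\;\tilde G]=0$. So $-\omega^2$ is an uncontrollable eigenvalue for a perturbation of size $O(\tau_*+1/\omega)$. ∎

*Remark 3:* Always $\varrho(\Gamma)\le\lfloor n/2\rfloor$, and equality holds as soon as one off-diagonal minor of that order is nonzero. By (8), this is the case for generic $A'(0)$. If $n_0\ge\lfloor n/2\rfloor$, it is also the case for generic $(B_0,C_0)$. Thus $\lceil n/2\rceil$ inputs generically suffice for $1$-robustness, and fewer never do. ◁

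### C. Both Ends Known Exactly

If both ends can be tuned, the PDEs can be connected in series. The input enters the first PDE at $z=1$, is passed to the second at $z=0$, to the third at $z=1$, and so on. This iterates the arrangement of [11, Rem. 5]. The ODEs must in addition cancel, to high order, the bypasses caused by $A$.

**Theorem 4 (Uncertainty in the interior).** For all $\Lambda,A,Q_0,Q_1$ as in Section II, there are a sensing ODE and an actuating ODE with one input for which the plant is $2$-robust.

*Proof.* Let $N=3n+1$ and, with $1\le j<n$,

$$\Gamma_0^*=\sum_{j\text{ odd}}e_{j+1}e_j^\top,\qquad\Gamma_1^*=\sum_{j\text{ even}}e_{j+1}e_j^\top,\qquad G^*=e_1.$$

As sensing ODE, take a minimal realization of the $R_0$ that gives $\Gamma_0=\Gamma_0^*$ in (9). Take the actuating ODE from Lemma 5. Within (P2), the matrices $\Gamma_0,\Gamma_1,\tilde G$ do not change.

For $v\in\mathbb C^n$, define $\delta$ by (14) and put

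$$g^\top=-\varepsilon v^\top\Gamma_1^*,\qquad[\hat g^\top\;\;\hat v^\top]=[g^\top\;\;v^\top]M.$$

The matrix $M$ acts on each pair $(g_j,v_j)$ by a bounded $2\times2$ matrix of determinant $1+O(1/\omega)$. Hence $\rho_j=|g_j|+|v_j|$ is comparable to $|\hat g_j|+|\hat v_j|$. By (10),

$$|\hat g^\top+\varepsilon\hat v^\top\Gamma_0^*|\lesssim\delta.\tag{18}$$

The amplitudes $\rho_j$ are now estimated in turn, starting from $\rho_1=|v_1|\lesssim\delta$.

- For odd $j<n$, (18) gives $|\hat g_j+\varepsilon\hat v_{j+1}|+|\hat g_{j+1}|\lesssim\delta$.
- For even $j<n$, one has $g_j=-\varepsilon v_{j+1}$ and $g_{j+1}=0$.

In both cases $\rho_{j+1}\lesssim|\omega|^3(\rho_j+\delta)$. Therefore $|v|\lesssim|\omega|^{3n-3}\delta$. The last term of (14) is absorbed, and (5) holds uniformly near the plant in (P2). Lemma 1 completes the proof. ∎

## VI. Observer-Based Compensator

Integration by parts and the reflection $z\to1-z$ show that $(\mathcal A^*,\mathcal C^*)$ again has the form (1). Its PDE coefficients are $\Lambda$ and $\Lambda A^\top\Lambda^{-1}$, evaluated at $1-z$, and its remaining data are

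$$
\begin{aligned}
(Q_0,C_0,F_0,B_0)&\to(-Q_1,-B_1^\top,F_1^\top,C_1^\top),\\
(Q_1,C_1,F_1,B_1,B)&\to(-Q_0,B_0^\top,F_0^\top,-C_0^\top,C^\top).
\end{aligned}\tag{19}
$$

Theorems 2–4 thus also count the outputs needed for robust observability, with the two ends exchanged. In particular, $\operatorname{rk}(CB_0)=n$, which is Assumption (A4) of [1] for $n$ outputs, is necessary for robustness with respect to all data. Theorem 1 and its dual combine as follows.

**Theorem 5 (One input and one output).** Let $u$ and $y$ be scalar. Assume that $(F_0,B_0)$ and $(F_1,B)$ are controllable, $(C,F_0)$ and $(C_1,F_1)$ are observable, and $\operatorname{rk}B_0=\operatorname{rk}C_1=n$. For almost every $(B_1,C_0)$ there is a $c$ with the following property. For each $\alpha\ge1$ there are bounded gains $\mathcal K,\mathcal L$ such that the compensator

$$\dot{\hat\xi}=\mathcal A\hat\xi+\mathcal Bu+\mathcal L(y-\mathcal C\hat\xi),\qquad u=-\mathcal K\hat\xi$$

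achieves

$$\|(\xi,\hat\xi)(t)\|\le\mathrm e^{c\sqrt\alpha-\alpha t}\,\|(\xi,\hat\xi)(0)\|,\qquad t\ge0.$$

*Proof.* The pair $(C_0,F_0)$ is observable for $C_0=e_1C$, and hence for almost every $C_0$. Likewise, $(F_1,B_1)$ is controllable for almost every $B_1$. By Theorem 1, (19) and Fubini's theorem, the plant and its dual are rapidly controllable for almost every $(B_1,C_0)$.

Put $\beta=\alpha+1$, and minimize $\int_0^\infty(\|\xi\|^2+|u|^2)\,\mathrm dt$ for the system $(\mathcal A+\beta,\mathcal B)$. A null control for $T=\beta^{-1/2}$, multiplied by $\mathrm e^{\beta t}$, bounds the optimal cost by $\mathrm e^{c\sqrt\beta}\|\xi(0)\|^2$. By linear-quadratic theory [21, Sec. 6.2], the optimal cost is $\langle\Pi\xi(0),\xi(0)\rangle$ with a bounded $\Pi\ge0$, and it is attained by $u=-\mathcal B^*\Pi\xi$. Set $\mathcal K=\mathcal B^*\Pi$, so that $\|\mathcal K\|\le\mathrm e^{c\sqrt\beta}$.

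Along optimal trajectories, (2) gives $\frac{\mathrm d}{\mathrm dt}\|\xi\|^2\le c\beta(\|\xi\|^2+|u|^2)$. Integration yields

$$\|\mathrm e^{(\mathcal A-\mathcal{BK})t}\|\le\mathrm e^{c\sqrt\beta-\beta t}.$$

The dual plant provides $\mathcal L$ with the same bound for $\mathcal A-\mathcal{LC}$. In the coordinates $(\xi,\xi-\hat\xi)$, the closed loop is triangular with coupling $\mathcal{BK}$. Variation of constants and $t\mathrm e^{-t}\le1$ give the claim. ∎

## VII. Example

**Three heat equations.** Let $n=3$, $A=0$, $Q_0=Q_1=0$, and let $\lambda_j=\ell_j^{-2}$ be constant. Consider

$$
\begin{aligned}
\partial_zx(0,t)&=\operatorname{col}(0,w_0,\gamma w_0),&\dot w_0&=x_1(0,t),\\
\partial_zx(1,t)&=\operatorname{col}(w_{1,1},0,w_{1,2}),&\dot w_{1,1}&=u,\qquad\dot w_{1,2}=x_2(1,t).
\end{aligned}
$$

The parameter $\gamma$ models a leak from the first PDE into the third. Here $\Theta^i=I$, $M=M^0$ and $\tilde G=e_1$, and (10) has no remainder. The last two rows of $\tilde D$ are

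$$\begin{bmatrix}\varepsilon\cos\theta_2&-\ell_2\sin\theta_2&0\\\varepsilon\gamma\cos\theta_3-\varepsilon^2\ell_2^{-1}\sin\theta_2&-\varepsilon\cos\theta_2&-\ell_3\sin\theta_3\end{bmatrix}.$$

Inspection of (4) shows that $H(0)$ is onto. From the $2\times2$ minors, $-\omega^2$ is an uncontrollable eigenvalue exactly if

$$\omega=k\pi/\ell_3\quad\text{and}\quad\gamma\,\ell_2\,\omega^3\sin(\ell_2\omega)=(-1)^{k+1}\quad\text{for an integer }k\ge1.$$

For $\gamma=0$ this never happens, and the proof of Theorem 4 shows that the plant is $2$-robust. For every $\gamma\ne0$, the intermediate value theorem gives solutions for a dense set of values $\ell_2$. This agrees with Theorem 3, which requires two inputs because $\varrho(\Gamma)=1$.

**The plant of [1, Sec. VI].** There $n=2$, the sensing ODE is minimal, and

$$(C_0B_0)_{21}=\tfrac52,\qquad q_0^1-q_0^2=\tfrac54,\qquad\Lambda(0)=\operatorname{diag}(2,\,1.1).$$

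Moreover, $b_{21}(0)=-10/9$ and $b_{21}'(0)=10\pi/81$. Formula (8) gives $\Gamma_{21}=10/9+310\pi/729\ne0$. With a redesigned actuating ODE, one input instead of two therefore makes this plant $1$-robust.

## VIII. Concluding Remarks

Bidirectional boundary couplings can take the place of inputs, and the saving that persists under perturbations is set by what is known at the two ends. The robust counts for inputs and outputs were obtained separately. Whether a single pair of ODEs attains both is not decided here. Another open point is the least number of inputs in class (P2) when the sensing ODE is prescribed.

## Appendix

### A. Proof of Lemma 1

Let $f=(f_0,f_1,f_x)\in X$, and let $x_f$ solve $sx-\Lambda x''-Ax=f_x$ with $x_f(0)=x_f'(0)=0$. The equation $(s-\mathcal A)\xi-\mathcal Bu=f$ is equivalent to

$$H(s)\operatorname{col}(a,w_0,w_1,u)=\operatorname{col}\big(f_0,\ Q_1x_f(1)-x_f'(1),\ f_1+B_1x_f(1)\big),\tag{20}$$

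where the distributed component of $\xi$ is $x_f$ plus the solution of (3) determined by $(a,w_0)$. The right-hand side of (20) takes all values as $f$ varies. This proves the first assertion.

*A global lower bound.* Let $\mathcal E$ be the ring of entire functions bounded by $c\,\mathrm e^{c|s|^{1/2}}$. Gronwall's inequality for $(x,\,x'/(1+|s|^{1/2}))$ shows that $H$ has entries in $\mathcal E$. The solution operators above, with values in $H^2$, are entire and have the same growth.

Suppose that $s$ is within distance one of the numerical range of $\mathcal A$. By (2), $|\omega-b|\,|\omega+b|\le c(1+b)$ for some $b\ge0$. This forces $\omega\in S_h$ for a fixed $h$, which is uniform under small perturbations. Hence

$$\|\xi\|\le\|(s-\mathcal A)\xi\|\qquad\text{for }\omega\notin S_h.$$

For such $\omega$, let $H(s)\operatorname{col}(a,w_0,w_1,0)=\operatorname{col}(f_0,g,f_1)$. Then $\xi=(w_0,w_1,x-z^2(z-1)g)$ belongs to $D(\mathcal A)$, and $\|(s-\mathcal A)\xi\|\lesssim(1+|s|)\,|(f_0,g,f_1)|$. The graph norm controls $a=x(0)$. So the square part of $H(s)$ has a polynomially bounded inverse for $\omega\notin S_h$.

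For large $\omega\in S_h$, eliminate $w_0,w_1$ and use (5). On the remaining compact set, use spectral controllability. Altogether, the smallest singular value of $H$ is at least $c^{-1}\mathrm e^{-c|s|^{1/2}}$ on $\mathbb C$.

If (5) is uniform on a neighbourhood, then $H$ is onto outside a fixed compact set for all nearby plants, and on that set by continuity. The third assertion thus follows from the second.

*Bézout identity.* By [17, Th. 1], functions $d_1,\dots,d_l\in\mathcal E$ generate $\mathcal E$ if $\sum|d_j|\ge c^{-1}\mathrm e^{-c|s|^{1/2}}$ on $\mathbb C$. By the Cauchy–Binet formula, this applies to the maximal minors of $H$. Cramer's rule then gives a right inverse of $H$ over $\mathcal E$. Inserting it in (20) produces entire operator functions $\mathcal X(s):X\to D(\mathcal A)$ and $\mathcal U(s):X\to\mathbb C^m$ of the same growth, with

$$(s-\mathcal A)\mathcal X(s)-\mathcal B\,\mathcal U(s)=I.\tag{21}$$

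Cauchy's estimate on $|s|=k^2$ bounds their Taylor coefficients by $\|\mathcal X_k\|+\|\mathcal U_k\|\le c_1^{k+1}/k!^2$.

*The control.* Put $\nu=1/(4c_1)$ and $\zeta(t)=\mathrm e^{\mathcal At}\xi(0)$. By analyticity and the inequality $b^k\le k!\,\mathrm e^b$,

$$\|\zeta^{(k)}(t)\|\le c\,(c/T)^kk!\,\|\xi(0)\|\le\mathrm e^{c/T}\nu^kk!^2\,\|\xi(0)\|,\qquad T/2\le t\le T.$$

Define

$$\varphi(t)=c_T\exp\Big(-\frac{3/\nu}{t-T/2}-\frac{3/\nu}{T-t}\Big)$$

on $(T/2,T)$, and $\varphi=0$ elsewhere. The normalization $\int\varphi=1$ gives $c_T\le\mathrm e^{c/T}$. If $d$ is the distance from $t$ to the nearer endpoint, Cauchy's estimate on the disc of radius $d/2$ gives

$$|\varphi^{(k)}(t)|\le c_T\,k!\,(2/d)^k\,\mathrm e^{-2/(\nu d)}\le c_T\,\nu^kk!^2.$$

By the Leibniz rule, $\psi=\varphi\zeta$ satisfies $\|\psi^{(k)}\|\le\mathrm e^{c/T}(k+1)\nu^kk!^2\|\xi(0)\|$. Hence the series in

$$\xi(t)=\zeta(t)\int_t^T\varphi(\tau)\,\mathrm d\tau+\sum_{k\ge0}\mathcal X_k\psi^{(k)}(t),\qquad u(t)=\sum_{k\ge0}\mathcal U_k\psi^{(k)}(t)$$

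converge uniformly together with their time derivatives, the first one in $D(\mathcal A)$. Comparing coefficients in (21) shows that $\dot\xi=\mathcal A\xi+\mathcal Bu$. The initial value is the prescribed one, $\xi(T)=0$, and $|u(t)|\le\mathrm e^{c/T}\|\xi(0)\|$. For real initial data, take real parts. ∎

### B. Proofs of Lemmas 2 and 3

Put $\alpha_j=\lambda_j^{-1/4}x_j$ and $\beta_j=\lambda_j^{1/2}\alpha_j'/\omega$. Then (3) becomes

$$\alpha_j'=\omega\lambda_j^{-1/2}\beta_j,\qquad\beta_j'=-\omega\lambda_j^{-1/2}\alpha_j+O(|\alpha|/\omega).$$

The leading part generates rotations by the angles $\omega\int\lambda_j^{-1/2}$, which are bounded on $S_h$. Variation of constants proves Lemma 2. It also bounds the transition matrix between any two points of $[0,1]$.

For Lemma 3, write (3) as a first-order system for $(x,x'/\omega)$, and group the variables into the pairs $(x_j,x_j'/\omega)$. The $(i,j)$ block of the coefficient matrix is

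$$\omega\,\delta_{ij}\Omega_i+\omega^{-1}\begin{bmatrix}0&0\\-a_{ij}/\lambda_i&0\end{bmatrix},\qquad\Omega_i=\begin{bmatrix}0&1\\-1/\lambda_i&0\end{bmatrix}.$$

Suppose that the blocks with $i\ne j$ are $\omega^{-k}N_{ij}+O(\omega^{-k-1})$. Multiply the state by $I+\omega^{-k-1}S^{(k)}(z)$, where $S^{(k)}_{ii}=0$ and

$$\Omega_iS^{(k)}_{ij}-S^{(k)}_{ij}\Omega_j=N_{ij},\qquad i\ne j.\tag{22}$$

These Sylvester equations are uniquely solvable because $\lambda_i\ne\lambda_j$. The transformation removes $\omega^{-k}N_{ij}$ and otherwise adds $\omega^{-k-1}\partial_zS^{(k)}+O(\omega^{-k-2})$. The first two steps give

$$S^{(1)}_{ij}=-b_{ij}I_2,\qquad S^{(2)}_{ij}=\frac{b_{ij}'}{\lambda_i-\lambda_j}\begin{bmatrix}0&-2\lambda_i\lambda_j\\\lambda_i+\lambda_j&0\end{bmatrix}.\tag{23}$$

Let $\mathcal T(z,\omega)=I+O(\omega^{-2})$ be the product of the transformations for $k=1,\dots,N-1$. Its coefficients are real and depend only on finitely many derivatives of $\Lambda,A$ at $z$. The transformed system has a bounded transition matrix and couples different pairs only at order $\omega^{-N}$. By Gronwall's inequality, the entries of its transition matrix between different pairs are $O(\omega^{-N})$.

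The original system is invariant under $\omega\to-\omega$ combined with a sign change of all second components. By uniqueness in (22), each transformation has this symmetry as well. Hence, in the ordering $(x,x')$, the matrix

$$\hat{\mathcal T}=\operatorname{diag}(I,\omega I)\,\mathcal T\operatorname{diag}(I,\omega^{-1}I)$$

is a polynomial in $1/s$. Let $\mathsf B=(b_{ij})$ with zero diagonal. By (23), $\hat{\mathcal T}_{11}$ and $\hat{\mathcal T}_{22}$ equal $I+\mathsf B/s+O(s^{-2})$, while $\hat{\mathcal T}_{12}=O(s^{-2})$, $\hat{\mathcal T}_{21}=O(1/s)$ and

$$s\,(\hat{\mathcal T}_{21})_{ij}\to-\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\,b_{ij}',\qquad i\ne j.$$

Finally, set

$$\Theta^i=\begin{bmatrix}I&0\\-Q_i&I\end{bmatrix}\hat{\mathcal T}(i,s)\begin{bmatrix}I&0\\Q_i&I\end{bmatrix}.$$

Since $Q_i$ is diagonal, the outer factors do not mix different pairs, and in the scaled variables they are $I+O(1/\omega)$. Together with Lemma 2, this gives the statement on $M$. Formula (8) follows from

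$$s\Theta^0_{21}=s\hat{\mathcal T}_{21}(0,s)+\mathsf B(0)Q_0-Q_0\mathsf B(0)+O(1/s).$$

Only finitely many derivatives of the data enter the estimates, so they are locally uniform. ∎

### C. Proof of Lemma 4

*The finite set $\mathcal S$.* Fix $s\in\mathcal S$ at which the matrices (11) have full row rank. By controllability, $[-B_0\;\;sI-F_0]$ is onto and has an $n$-dimensional kernel. On this kernel, represent $x'(1)-Q_1x(1)$ and $x(1)$ by square matrices $\bar U$ and $\bar V$. By observability and uniqueness for (3), $\operatorname{col}(\bar U,\bar V)$ has rank $n$. The matrix $H(s)$ is onto if and only if

$$\bar H=\begin{bmatrix}\bar U&-C_1&0\\-(B_1+EK)\bar V&sI-F_1&-B\end{bmatrix}$$

is onto.

Choose a complex $K$ that maximizes $\operatorname{rk}\bar H$, and suppose that this rank is below $n+n_1$. By the second matrix in (11), some column of $\operatorname{col}(0,E)$ lies outside the column space of $\bar H$. By the first, appending the rows $[\bar V\;\;0\;\;0]$ raises the rank to at least $n+n_1$, so one of them lies outside the row space. Adding the product of this column and this row increases the rank and amounts to a change of $K$. This is a contradiction.

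Some maximal minor of $\bar H$ is therefore a nonzero polynomial in $K$. It does not vanish for almost every real $K$.

*Induction for $s\notin\mathcal S$.* Let $g\not\equiv0$ be a column of $G$, and write $g=s^{-\nu}(g_\infty+O(1/s))$ with $g_\infty\ne0$. The ordering of the $\lambda_j$ is not used here, so assume $e_1^\top g_\infty\ne0$. With the modified back-coupling, $D=D_0-ZKV$. For $r=0,\dots,n$, define

$$W_r(K)=\begin{bmatrix}D_0-ZKV&g\\V_{[r]}&0\end{bmatrix},$$

where $V_{[r]}$ consists of the first $r$ rows of $V$. By (7) and Cauchy's estimate, the entries of $W_r$ and their $\omega$-derivatives grow at most polynomially in each strip.

Let $\mathcal G_r$ be the Borel set of those $K$ for which $\sigma_n(W_r(K))$ is positive off $\mathcal S$ and satisfies a bound of the form (5) in every strip. It suffices to show that $\mathcal G_0$ has full measure.

Every $K$ belongs to $\mathcal G_n$. Indeed, $D$ and $V$ determine the Cauchy data of $\Phi$ at $z=1$, one has $\Phi(0)=I$, and the transition matrix in Lemma 2 has a bounded inverse.

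A change of the first $r$ columns of $K$ premultiplies $W_r$ by a unipotent matrix that tends to $I$ as $s\to\infty$. So membership in $\mathcal G_r$ does not depend on these columns. By Fubini's theorem, it remains to prove the following claim for $r\ge1$:

$$K\in\mathcal G_r\quad\Longrightarrow\quad K_k:=K+ke_r^\top\in\mathcal G_{r-1}\quad\text{for almost every }k\in\mathbb R^q.$$

*Away from the zeros of a fixed minor.* Let $d=\det W_1(K)$. This is a minor of $W_r(K)$ of order $n+1$, and it does not depend on $k$. By (7),

$$\tilde d(\omega):=\omega^{1-n}s^\nu d=d_\infty\cos\theta_1\prod_{j=2}^n\sin\theta_j+O(1/\omega),\qquad d_\infty\ne0.$$

In particular, $d$ has countably many zeros. Let $\mathcal Z$ denote their set in the $\omega$-plane.

Any sequence $\omega_l\to\infty$ in a strip has a subsequence along which $\tilde d(\omega_l+\cdot)$ converges locally uniformly to $d_\infty$ times a product of $n$ shifted sines. The zeros of this limit have multiplicity at most $n$. Hurwitz's theorem and an argument by contradiction give two facts for large $\omega\in S_h$:

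- the number of zeros in the unit disc around $\omega$ is bounded;
- $|\tilde d(\omega)|\gtrsim\min(1,\operatorname{dist}(\omega,\mathcal Z))^n$.

Singular values interlace under deletion of a row, so $\sigma_n(W_{r-1}(K_k))\ge\sigma_{n+1}(W_r(K_k))$. Hence, for every $k$, the left-hand side is positive wherever $d\ne0$, and

$$\sigma_n(W_{r-1}(K_k))\ge|\omega|^{-c}\min(1,\operatorname{dist}(\omega,\mathcal Z))^n\tag{24}$$

for large $\omega\in S_h$.

*At the zeros.* Fix a zero $s\notin\mathcal S$ of $d$. Let $\Delta$ be a minor of $W_r(K)$ of order $n$ with the largest modulus, so that $|\Delta|\gtrsim\sigma_n(W_r(K))^n>0$. With $\psi^\top$ denoting the last row of $W_r(K)$,

$$W_{r-1}(K_k)=W_{r-1}(K)-\operatorname{col}(Zk,0)\,\psi^\top.$$

This is a rank-one update. Each of its minors of order $n$ therefore has the form $\beta_0+\beta^\top Zk$, where $\beta_i$ is the coefficient of $(Zk)_i$ in the multilinear expansion.

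One of these minors satisfies $|\beta_0|+|\beta|\ge|\Delta|$. If $\Delta$ does not use the row $\psi^\top$, take the same rows and columns, so that $\beta_0=\Delta$. If it does, it omits some row $i\le n$. Taking row $i$ in place of $\psi^\top$ then gives $\beta_i=\pm\Delta$.

Since $Z$ has full row rank, this affine function of $k$ is not identically zero. Hence, for almost every $k$, the matrix $W_{r-1}(K_k)$ has rank at least $n$ at all zeros of $d$.

For the quantitative bound, restrict $k$ to a ball. The set on which

$$|\beta_0+\beta^\top Zk|<|\omega|^{-2}\big(|\beta_0|+|\beta^\top Z|\big)$$

has measure $O(|\omega|^{-2})$, as is seen by passing to the real or the imaginary part. These measures are summable over the large zeros in $S_{h+1}$. Moreover, $\sigma_n(Z)\ge|\omega|^{-c}$ because $Z$ is rational, and $|\Delta|\ge|\omega|^{-c}$ because $K\in\mathcal G_r$. By the Borel–Cantelli lemma, almost every $k$ satisfies

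$$\sigma_n(W_{r-1}(K_k))\ge|\omega|^{-c}$$

at all sufficiently large zeros in $S_{h+1}$.

Because the derivatives grow at most polynomially, half of this bound persists within a distance $|\omega|^{-c'}$ of these zeros, for a suitable $c'$. At larger distances, (24) gives a polynomial bound. Taking countably many balls and strips proves the claim. ∎
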